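# Few-Shot Diffusion Adaptation Can Find Its Own Subspace: Counting the Approximate Factors of a Latent Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent explanation of few-shot diffusion adaptation holds that the target differs from the source only on a small latent subspace that is nearly independent of its complement. Its guarantees assume that this subspace is given. We determine the cost of finding it. Our main theorem applies to every whitened distribution on $\mathbb R^d$ with subexponential marginals, observed at a positive noise level. Up to approximate symmetries, such a distribution has at most $(1+\tilde O(\delta^2))\binom dr$ well-separated $r$-dimensional subspaces that are $\delta$-close to independent of their complements. The error term does not depend on $d$, and its order is sharp for $r=1$. We deduce upper and lower bounds on the adaptation risk of each individual source. Both are governed by one matrix, which measures the nonlinearity of the pretrained denoiser. If the denoiser is nonlinear in every direction, discovery costs $O(r\log d)$ target examples. If it is linear, or if near-independence is dropped, discovery costs order $r(d-r)$ examples.

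## 1 Introduction

A pretrained diffusion model can acquire a new subject or attribute from a few images (Gal et al., 2022; Ruiz et al., 2023). The SUDA-MoG framework (Anonymous, 2026) explains this by splitting a frozen latent space into two blocks. The shared block keeps its source law, and the small active block receives a new Gaussian mixture. The resulting error bound counts only the active parameters.

That bound conditions on the split, and its authors list factor discovery as outside their guarantees. This leaves the main difficulty open. An $r$-dimensional subspace of $\mathbb R^d$ has $r(d-r)$ degrees of freedom, while their experiments fit a direction in $\mathbb R^{2048}$ with ten target images. The question is therefore:

*When can a few examples determine which subspace has changed?*

Small rank is not enough. We show that for every source, a change on an arbitrary $r$-dimensional subspace needs order $r(d-r)$ examples. Any saving must come from the framework's other hypothesis, that the active and shared blocks are nearly independent. This is a property of the source, so it restricts the candidates before any target example is seen.

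How strong is the restriction? Exactly independent non-Gaussian directions are orthogonal, so there are at most $d$ of them. Approximately independent directions are at best approximately orthogonal, and $\mathbb R^d$ contains exponentially many approximately orthogonal vectors. We prove that the count nevertheless stays close to $d$, at a coupling level that need not decrease with the dimension.

The paper makes three contributions.

- **A count of approximate factors.** The nearly independent $r$-dimensional subspaces of any source lie in at most $2\binom dr$ explicit ellipsoidal neighborhoods. Conversely, slightly smaller neighborhoods consist of nearly independent subspaces (Theorem 5.1). No product structure, mixture model or non-Gaussianity is assumed.
- **The cost of discovery for each source.** A spectral formula bounds the minimax risk from above and below. The upper bound adds only the calibration cost and $r\log d/n$, and it allows misspecified targets (Theorem 5.3).
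- **Sharpness.** The leading term and the order of the correction in the count are attained. The $\log d$ term is necessary. Imperfect decoupling creates an error floor that persists until the sample size exceeds the dimension (Proposition 5.2 and Section 6).

## 2 Related Work

**Few-shot adaptation theory.** Yang et al. (2024) study adaptation of an encoder and decoder around a shared low-dimensional latent law. Yu & Yu (2026) quantify the cost of reusing a misaligned latent subspace. Anonymous (2026) treats a given shared–unshared split, and Yang & Madrid Padilla (2026) use the cancellation of shared coordinate blocks in score differences. Teshima et al. (2020) and Chen et al. (2024) use exactly independent components to transfer between domains or to locate shifts. Here the split is unknown, independence is approximate, and the source has no generative model.

**Independent subspaces.** Exact factorizations are unique up to their Gaussian part (Comon, 1994; Theis, 2006; Gutch & Theis, 2012). That theory gives the case $\delta=0$ of our count, and the idea of block-diagonalizing a logarithmic Hessian comes from it. Vempala & Xiao (2011) give algorithms for exactly factorizable laws. Stability theorems of Darmois–Skitovich type (Gabovich, 1981; Mahvari & Kramer, 2024) compare two given representations, with constants that depend on the dimension. We know of no earlier bound of order $\binom dr$ on the number of approximate factors at constant coupling.

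**Tools.** Our matrix $N$ is the diagnostic matrix of certified dimension reduction (Zahm et al., 2022; Chen & van Leeuwen, 2026). We use the Föllmer process (Föllmer, 1985) in the manner of Eldan et al. (2020). Controlling scores by Hellinger distance through high derivatives is due to Jiang & Zhang (2009); see Chen & Wu (2026) for sharp results. Our counting lemma concerns approximate joint eigenvectors in the sense of Cerjan et al. (2023). Its proof combines the inequality of Araki & Yamagami (1981) with the square-root measurement of Hausladen & Wootters (1994).

## 3 Preliminaries

### 3.1 Sources at a Noise Floor

Fix $K\ge2$ and $\sigma\in(0,1)$, and put $\rho=\sqrt{1-\sigma^2}$. Let $X\in\mathbb R^d$ be a latent vector, in any fixed chart, with
$$\mathbb EX=0,\qquad \mathbb EXX^\top=I,\qquad \mathbb Ee^{|\theta^\top X|/K}\le2\quad\text{for all unit }\theta .$$
For suitable $K$, this covers all isotropic log-concave laws and whitened products of Gaussian mixtures with bounded parameters.

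A *source* is the density $p$ of $Y=\rho X+\sigma Z$, where $Z\sim\mathcal N(0,I)$ is independent of $X$. The learner knows $p$. For a subspace $U$, let $P_U$ be its orthogonal projector and $p_U$ the density of $P_UY$ on $U$. Each $p_U$ is again a source, with the same $K$ and $\sigma$.

We use the Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$, which satisfies $\mathrm{TV}\le h\le\sqrt{\mathrm{KL}}$. It cannot increase under a Markov kernel, so upper bounds pass through any decoder.

### 3.2 Nonlinearity of the Denoiser

Define
$$v(y)=\nabla\log p(y)+y,\qquad N=\mathbb E\,v(Y)v(Y)^\top .$$
Tweedie's formula gives $\mathbb E[X\mid Y]-\rho Y=(\sigma^2/\rho)\,v(Y)$. Thus $\theta^\top N\theta$ is proportional to the gain of the optimal denoiser over the best linear denoiser in direction $\theta$. The source is a standard Gaussian on $\ker N$ times an independent law on $(\ker N)^\perp$.

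## 4 Adaptation with an Unknown Factorization

### 4.1 Decoupled Subspaces

Fix $1\le r<d$.

**Definition 4.1 (Coupling and distance).** For $r$-dimensional subspaces, set
$$\kappa(U)=h(p,\;p_U\otimes p_{U^\perp}),\qquad \mathcal F(\delta)=\{U:\kappa(U)\le\delta\},$$
$$D(U,U')=\|N^{1/2}(P_U-P_{U'})\|_F .$$

If the two blocks have mutual information at most $\delta^2$, before or after noising, then $U\in\mathcal F(\delta)$. The pseudometric $D$ discounts rotations among nearly Gaussian directions. Such rotations are approximate symmetries of $p$.

**Definition 4.2 (Stiffness).** Add each eigenvalue of the compression of $N$ to $U$ to each eigenvalue of its compression to $U^\perp$. Order the sums as $\omega_1(U)\le\dots\le\omega_{r(d-r)}(U)$. For nonempty $\mathcal F(\delta)$, define
$$\Psi(n,\delta;\varepsilon)=\max_{U\in\mathcal F(\delta)}\ \max_{1\le k\le r(d-r)}\ \min\Big\{1,\ \frac kn,\ \frac{\varepsilon^2}{\omega_k(U)}\Big\},$$
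where $x/0=\infty$ for all $x\ge0$.

Each $\omega_k(U)$ measures how strongly the source resists one elementary rotation of $U$. The maximum is attained because $\kappa$ is continuous (Lemma C.2).

### 4.2 Targets and Risk

Let $\mathcal G(U)$ consist of mixtures of at most $J$ Gaussians on $U$, with means of norm at most $K$ and covariances between $\sigma^2I$ and $K^2I$. It has at most $d_{\rm un}=J(r+1)^2$ parameters. A target replaces the active law and inherits the shared law:
$$q_{U,g}=g\otimes p_{U^\perp},\qquad \mathcal Q(\delta)=\{q_{U,g}:U\in\mathcal F(\delta),\ g\in\mathcal G(U)\}.$$
The learner sees $n$ independent draws from the target and knows neither $U$ nor $g$. The minimax risk for the given source is
$$\mathcal R(n,\delta)=\inf_{\hat q}\sup_{q\in\mathcal Q(\delta)}\mathbb E_q\,h^2(\hat q,q).$$

## 5 Theoretical Analysis

For $\delta\in(0,1]$, put
$$\Lambda=\big(2Kr\sigma^{-1}\log(e/\delta)\big)^{C_0},$$
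where $C_0$ is a sufficiently large absolute constant. At $\delta=0$, read both $\Lambda\delta$ and $\delta/\Lambda$ as zero. Constants $c,C>0$ depend only on $K$ and $\sigma$. None of these quantities depends on $d$.

### 5.1 The Number of Decoupled Subspaces

**Theorem 5.1 (Counting approximate factors).** *For every source and every $\delta\in[0,1]$, the following hold.*

*(a) If $U_1,\dots,U_m\in\mathcal F(\delta)$ and $D(U_i,U_j)\ge s>0$ for all $i\ne j$, then*
$$m\Big(1-\frac{(\Lambda\delta)^2}{2s^2}\Big)\le\binom dr .$$

*(b) There is a list of at most $2\binom dr$ members of $\mathcal F(\delta)$ such that every $U\in\mathcal F(\delta)$ is within $D$-distance $\Lambda\delta$ of the list.*

*(c) If $U\in\mathcal F(\delta)$ and $D(U,U')\le\delta/\Lambda$, then $U'\in\mathcal F(2\delta)$.*

Parts (b) and (c) describe the set of approximate factors from both sides. The proof of (a) has three steps.

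1. A decoupled subspace is nearly invariant under the score Jacobian, on average over noise levels (Appendix A).
2. Its exterior product is therefore an approximate eigenvector of a random symmetric matrix of size $\binom dr$. Such a matrix has few separated approximate eigenvalues (Lemma B.2).
3. Two subspaces with close eigenvalues differ only in nearly Gaussian directions (Proposition B.3).

A product of non-Gaussian coordinates attains the leading term $\binom dr$. The correction of order $\delta^2$ is also necessary.

**Proposition 5.2 (More factors than dimensions).** *Let $k\ge2$ divide $d$, and let $\delta=3/(\sigma\sqrt k)$. Some source with $K=2$ has $(1+\sigma^2\delta^2/9)\,d$ lines in $\mathcal F(\delta)$ at pairwise $D$-distance at least $\rho^4/6$.*

In particular, approximate factors cannot always be matched to the blocks of a single orthogonal decomposition.

### 5.2 Learnability with an Unknown Subspace

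**Theorem 5.3 (Cost of discovery).** *Fix any source and any $\delta\in[0,1]$ with $\mathcal F(\delta)\neq\emptyset$.*

*(a) There is an estimator $\hat q=q_{\hat U,\hat g}$ such that, for every target density $q$,*
$$\mathbb E_qh^2(\hat q,q)\le C\Big[\inf_{q'\in\mathcal Q(\delta)}h^2(q,q')+\Psi(n,\delta;\Lambda\delta)\log(2n)+\frac{d_{\rm un}\log(2n)+r\log d}{n}\Big].$$

*(b) Conversely, $\mathcal R(n,2\delta)\ge c\,\Psi(n,\delta;\delta/\Lambda)$.*

The term $d_{\rm un}\log(2n)/n$ pays for calibration and has the same form as in the known-subspace analysis. The term $r\log d/n$ pays for choosing a member of the list. The term $\Psi$ pays for the rotations that the source leaves undetermined, and part (b) shows that it is unavoidable for every source. Appendix D gives the proofs.

## 6 Consequences and Examples

**Nonlinear denoisers permit few-shot discovery.** Suppose at most $d_\lambda$ eigenvalues of $N$ are below $\lambda>0$. By interlacing, at most $rd_\lambda$ of the $\omega_k(U)$ are below $\lambda$. Theorem 5.3(a) gives
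$$\mathcal R(n,\delta)\le C\,\frac{(d_{\rm un}+rd_\lambda)\log(2n)+r\log d}{n}+C\,\frac{(\Lambda\delta)^2}{\lambda}\log(2n).$$
When $N\succeq\lambda I$, the ambient dimension enters only through $r\log d$.

**Under exact decoupling, Gaussian directions are the obstruction.** Let $d_G=\dim\ker N$. At most $rd_G$ stiffnesses of any subspace vanish. If $d_G\ge r$, every $r$-dimensional $U\subseteq\ker N$ lies in $\mathcal F(0)$ and has $r(d_G-r)$ vanishing stiffnesses. Whenever $\mathcal F(0)\ne\emptyset$, it follows that
$$c\min\Big\{1,\frac{r(d_G-r)_+}{n}\Big\}\le\mathcal R(n,0)\le C\,\frac{(d_{\rm un}+rd_G)\log(2n)+r\log d}{n}.$$
For fixed $r,J,K,\sigma$ and fixed small error, polylogarithmically many examples therefore suffice if and only if $d_G$ is polylogarithmic in $d$.

**Coupling creates an error floor.** Equation (1) below implies $N\preceq\sigma^{-2}I$. Hence every source with $\mathcal F(\delta)\neq\emptyset$ satisfies
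$$\mathcal R(n,2\delta)\ge c\min\{(\delta/\Lambda)^2,\ r(d-r)/n\}.$$

**Decoupling and the logarithm are both needed.** Every subspace belongs to $\mathcal F(\sqrt2)$, so $\mathcal R(n,\sqrt2)$ is the risk under a rank constraint alone.

**Proposition 6.1.** *(a) Every source has $\mathcal R(n,\sqrt2)\ge c\min\{1,r(d-r)/n\}$.*

*(b) If $X$ is uniform on $\{\pm1\}^d$, with $d\ge3$, $r=1$ and $J\ge2$, then $\mathcal R(n,0)\ge c\min\{1,(\log d)/n\}$.*

## 7 Conclusion

Near-independence is what makes a small adaptation subspace discoverable in this model. It reduces the candidates to about $\binom dr$, up to rotations among directions where the pretrained denoiser is nearly linear. Target examples must select a candidate, resolve those rotations and calibrate the active law.

**Limitations.** The split is linear in a fixed whitened chart, and the source law is known. The loss is measured at a positive noise level. The upper bound also applies to clean examples, since they can be noised, but the lower bounds concern noised examples. The bounds differ by the factors and additive terms displayed in Theorem 5.3. The estimator is not shown to be computationally efficient, and we make no claim about what gradient-based fine-tuning finds.

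**Future work.** It would be useful to construct the list efficiently from denoiser Jacobians, to measure the spectrum of $N$ in trained models, and to remove the dependence of $\Lambda$ on $r$.

## A Score Jacobians under Imperfect Decoupling

### A.1 Notation

In Appendices A and B, $\delta\in(0,1]$. Write $a\lesssim b$ if $a\le(2Kr\sigma^{-1}\log(e/\delta))^{O(1)}b$. Call a random vector or matrix $F$ *tame* if $\|F\|_{L^k}\le(2Krk/\sigma)^{O(1)}$ for all $k\ge2$. All exponents $O(1)$ are absolute, and matrices carry the Frobenius norm.

Let $Y_t=tY+\beta_t$ for $t\in[0,1]$, where $\beta$ is an independent standard Brownian bridge. Let $f$ be the density of $Y$ relative to $\mathcal N(0,I)$, and put $f_t(y)=\mathbb Ef(y+\sqrt{1-t}\,Z)$. The density $p_t$ of $Y_t$ is $f_t$ times the density of $\mathcal N(0,tI)$. Set
$$v_t=\nabla\log f_t(Y_t),\qquad H_t=\nabla^2\log f_t(Y_t).$$
This is the Föllmer process. It satisfies $dY_t=v_t\,dt+dW_t$ for a Brownian motion $W$, and $v_t$ is a martingale with $v_0=\mathbb EY=0$ and $dv_t=H_t\,dW_t$ (see Eldan et al., 2020).

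Put $\zeta=Y-Z/\sigma$, which has mean zero and covariance $(\rho^2/\sigma^2)I$. Differentiating the Gaussian kernel gives
$$v_t=\mathbb E[\zeta\mid Y_t],\qquad H_t=\operatorname{Cov}(\zeta\mid Y_t)-(\rho^2/\sigma^2)I.\tag{1}$$

For a subspace $U$, the projection $P_UY_t$ is the Föllmer process of $p_U$. Denote its drift and Jacobian by $v_t^U$ and $H_t^U$, extended by zero to $\mathbb R^d$. By (1) and Jensen's inequality, $P_Uv_t$, $v_t^U$ and $H_t^U$ are tame, uniformly in $t$, whenever $\dim U\le2r$.

Let $\mathcal H=L^2(p_t(y)\,dy\,dt)$. For matrices with entries in $\mathcal H$, write
$$\|F\|^2=\int_0^1\mathbb E\|F(t,Y_t)\|_F^2\,dt,\qquad F\approx F'\ \text{ if }\ \|F-F'\|\lesssim\delta .$$
Define the centered Jacobians $G=H_t-\mathbb EH_t$ and $G_U=H_t^U-\mathbb EH_t^U$.

### A.2 Key Lemmas

**Lemma A.1 (Truncation).** *(i) If $F,F'$ are tame, then $\||F||F'|\|_{L^2}\le M\|F'\|_{L^2}+\delta/10$ for some $M\lesssim1$.*

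*(ii) If a function $F$ is tame under both densities $\mu,\nu$, and $h(\mu,\nu)\le\delta$, then $\|F(\sqrt\mu-\sqrt\nu)\|_2\lesssim\delta$.*

*Proof.* Let $k$ be a large absolute multiple of $\log(2Kr/(\sigma\delta))$. Let $M$ be $e$ times the assumed bound on $\|F\|_{L^k}$. Then $M\lesssim1$ and $\Pr(|F|>M)\le e^{-k}$. On $\{|F|\le M\}$, both claims are immediate. On the complement, Hölder's inequality bounds the contribution by $\delta/10$. For (ii), use $(\sqrt\mu-\sqrt\nu)^2\le\mu+\nu$ in this last step. □

**Lemma A.2 (Interpolation).** *Let $\mu,\nu$ be convolutions of probability measures with $\mathcal N(0,s^2I)$, with $h(\mu,\nu)\le\delta$. For every unit $\theta$,*
$$\|\partial_\theta(\sqrt\mu-\sqrt\nu)\|_2\lesssim\delta/s .$$

*Proof.* Rescale to $s=1$, and let $\mu$ be the law of $X'+Z$. The generating function of the Hermite polynomials gives
$$\frac{\mu(y+z\theta)}{\mu(y)}=1+\sum_{j\ge1}b_j(y)z^j,\qquad b_j(y)=\frac{(-1)^j}{j!}\,\mathbb E[\mathrm{He}_j(\theta^\top Z)\mid X'+Z=y].$$
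Fix $k\ge1$ and put $b=\max_{j\le k}|b_j|^{1/j}$. Gaussian hypercontractivity gives $\|\mathrm{He}_j\|_{L^u}\le(u-1)^{j/2}\sqrt{j!}$ for $u\ge2$. With Jensen's inequality, this yields $\mathbb E_\mu b^{2k}\le k(2k)^k$.

On the complex disc $|z|\le1/(3b)$, we have $|\sum_{j=1}^kb_jz^j|\le1/2$. So $(1+\sum_{j=1}^kb_jz^j)^{1/2}$ is holomorphic there and bounded by $2$. Its $k$th derivative at zero is $\partial_\theta^k\sqrt\mu/\sqrt\mu$. Cauchy's estimate gives $|\partial_\theta^k\sqrt\mu|\le2\,k!\,(3b)^k\sqrt\mu$. Hence $\|\partial_\theta^k\sqrt\mu\|_2^{1/k}=O(k^{3/2})$, and likewise for $\nu$.

For $u=\sqrt\mu-\sqrt\nu$, the Plancherel theorem and Hölder's inequality give $\|\partial_\theta u\|_2\le\|u\|_2^{1-1/k}\|\partial_\theta^ku\|_2^{1/k}$. Take $k=\lceil\log(e/\delta)\rceil$. □

**Lemma A.3 (Jacobians control the distance).** *For all $U,U'$, we have $D(U,U')\le\sigma^{-1}\|G(P_U-P_{U'})\|$.*

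*Proof.* Let $N_t=\mathbb Ev_tv_t^\top$ and $M_t=\mathbb E(H_t-\mathbb EH_t)^2$. By (1), $\mathbb EH_t=-N_t$. Itô's isometry then gives $N_t'=\mathbb EH_t^2=M_t+N_t^2$.

Given $X$, the vector $Y_t$ is Gaussian with covariance $t(1-t\rho^2)I$. Thus $\nabla^2\log p_t\succeq-I/(t(1-t\rho^2))$, which gives $H_t\succeq-\rho^2I/(1-t\rho^2)$. It follows that $0\preceq N_t\preceq\rho^2I/(1-t\rho^2)$, and so
$$\big((1-t\rho^2)N_t\big)'\preceq M_t .$$
Integration gives $\sigma^2N\preceq\int_0^1M_t\,dt$. Take the trace against $(P_U-P_{U'})^2$. □

### A.3 Main Result: Approximate Invariance

**Proposition A.4.** *Suppose $\dim U\le r$ and $h(p,p_U\otimes p_{U^\perp})\le\delta$.*

*(i) $GP_U\approx G_U\approx P_UG$.*

*(ii) There is an orthogonal projection $\Pi_U$ on $\mathcal H$, applied entrywise to matrices, such that $\Pi_UG_U\approx G_U$, and $\Pi_UG_V\approx0$ for every $V\subseteq U^\perp$ with $\dim V\le r$.*

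*Proof.* Write $P=P_U$ and $q_t=(p_t)_U\otimes(p_t)_{U^\perp}$. Data processing gives $h(p_t,q_t)\le\delta$. Both densities are convolutions with $\mathcal N(0,t\sigma^2I)$.

(i) Put $\Delta_t=Pv_t-v_t^U$. For a unit $\theta\in U$, the variable $\theta^\top\Delta_t$ equals $\partial_\theta\log(p_t/q_t)$ evaluated at $Y_t$. Moreover,
$$\sqrt{p_t}\,\partial_\theta\log\frac{p_t}{q_t}=2\,\partial_\theta(\sqrt{p_t}-\sqrt{q_t})-(\partial_\theta\log q_t)(\sqrt{p_t}-\sqrt{q_t}).$$
The variable $\sqrt t\,\partial_\theta\log q_t(Y_t)=\theta^\top(\sqrt t\,v_t^U-Y_t/\sqrt t)$ is tame. It depends only on $PY_t$, so it has the same law under $p_t$ and $q_t$. Apply Lemmas A.1(ii) and A.2 and sum over a basis of $U$. This gives
$$\|\Delta_t\|_{L^2}\lesssim\delta/\sqrt t .$$
By Lemma A.1(i), also $\|H_t^U\Delta_t\|_{L^2}\lesssim\delta/\sqrt t$.

The backward heat equation and Itô's formula give
$$dv_t^U=H_t^U(dY_t-v_t^U\,dt)=H_t^U\,dW_t+H_t^U\Delta_t\,dt .$$
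Subtracting this from $d(Pv_t)=PH_t\,dW_t$, we obtain
$$\int_0^1(PH_t-H_t^U)\,dW_t=\Delta_1+\int_0^1H_t^U\Delta_t\,dt .$$
The right side has $L^2$ norm $\lesssim\delta$. Itô's isometry gives $PH\approx H^U$. Centering does not increase the norm, so $PG\approx G_U$. Transposition gives the other half of (i).

(ii) Let $\Pi_U$ project onto the closed subspace of functions $\varphi(t,Py)\sqrt{q_t/p_t}$ with $\mathbb E\varphi(t,PY_t)=0$ for almost every $t$. Since $q_t$ is a product, this subspace is orthogonal to every function $\psi(t,(I-P)y)\sqrt{q_t/p_t}$ in $\mathcal H$. Each of $G_U$ and $G_V$ depends on one block only, so it is tame under both $p_t$ and $q_t$. Lemma A.1(ii) gives
$$G_U\approx G_U\sqrt{q_t/p_t},\qquad G_V\approx G_V\sqrt{q_t/p_t}.$$
The first right side is fixed by $\Pi_U$, and the second is annihilated by it. □

## B Counting Approximate Factors

### B.1 Key Lemmas

For a symmetric matrix $A$, let $|A|=(A^2)^{1/2}$. The first lemma is the standard fact behind the Araki–Yamagami inequality.

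**Lemma B.1.** *For symmetric $A,B$ and any $\Theta$ of compatible size, $\||A|\Theta-\Theta|B|\|_F\le\|A\Theta-\Theta B\|_F$.*

*Proof.* In eigenbases of $A$ and $B$, the two matrices have entries $(|\lambda_i|-|\mu_j|)\Theta_{ij}$ and $(\lambda_i-\mu_j)\Theta_{ij}$. □

**Lemma B.2 (Approximate joint eigenvalues).** *Let $A$ be a square-integrable random symmetric $\ell\times\ell$ matrix. Suppose deterministic unit vectors $\theta_1,\dots,\theta_m$ and real random variables $a_1,\dots,a_m$ satisfy*
$$\mathbb E|A\theta_i-a_i\theta_i|^2\le\varepsilon^2,\qquad \mathbb E(a_i-a_j)^2\ge\eta^2>0\quad(i\ne j).$$
*Then $m(1-2\varepsilon^2/\eta^2)\le\ell$.*

*Proof.* Let $\Theta$ have columns $\theta_i$, and put $B=(\Theta^\top\Theta)^{1/2}$. Define
$$T=\begin{pmatrix}0&\Theta\\ \Theta^\top&0\end{pmatrix},\qquad \tilde A=\begin{pmatrix}A&0\\0&\operatorname{diag}(a_i)\end{pmatrix}.$$
The matrix $|T|$ is block diagonal with lower block $B$. Lemma B.1 gives
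$$\sum_{i,j}B_{ij}^2(a_i-a_j)^2\le\||T|\tilde A-\tilde A|T|\|_F^2\le\|T\tilde A-\tilde AT\|_F^2=2\sum_i|A\theta_i-a_i\theta_i|^2 .$$
Taking expectations yields $\sum_{i\ne j}B_{ij}^2\le2m\varepsilon^2/\eta^2$.

Let $R$ project onto the range of $B$, which has dimension at most $\ell$. Each $Be_i$ is a unit vector in this range, so $R_{ii}=|Re_i|^2\ge B_{ii}^2$. Hence
$$\ell\ge\operatorname{tr}R\ge\sum_iB_{ii}^2=m-\sum_{i\ne j}B_{ij}^2 .\qquad\square$$

### B.2 A Scalar Label Determines the Subspace

Map $\mathcal H$ linearly and isometrically onto a space of centered jointly Gaussian variables, by sending an orthonormal basis to independent standard normals. From now on, $G$ and the $G_U$ denote their images. They are jointly Gaussian symmetric matrices. All linear relations and norms from Appendix A are preserved, and orthogonal subspaces of $\mathcal H$ become independent.

Define the *label* of $U$ as the random variable
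$$a_U=\operatorname{tr}(P_U|G|).$$

**Proposition B.3.** *If $U,U'\in\mathcal F(\delta)$, then $D(U,U')\lesssim\delta+\|a_U-a_{U'}\|_{L^2}$.*

*Proof.* Write $P=P_U$, $Q=P_{U'}$, $S=U+U'$ and $F=G_S$. For matrices on $S$, the trace and the nuclear norm $\|\cdot\|_*$ are at most $\sqrt{2r}$ times the Frobenius norm. We use $\approx$ also for scalar random variables in $L^2$.

**(i) Reduction to $S$.** By data processing, $U$ and $S\cap U^\perp$ have coupling at most $\delta$ in the source $p_S$. Both have dimension at most $r$. Proposition A.4(i), applied to $p_S$, gives
$$FP\approx G_U\approx PF,\qquad F(I-P)\approx G_{S\cap U^\perp}.$$
The same holds for $U'$. Proposition A.4(ii) therefore gives
$$\Pi_UF\approx FP,\qquad \Pi_{U'}F\approx FQ.\tag2$$
Lemma B.1 gives $|G|P\approx P|G_U|\approx|F|P$, and similarly for $Q$. Consequently,
$$G(P-Q)\approx F(P-Q),\qquad a_U-a_{U'}\approx\operatorname{tr}\big((P-Q)|F|\big).\tag3$$

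**(ii) The projectors commute against $F$.** The entrywise map $\Pi_U$ commutes with multiplication by deterministic matrices. By (2),
$$FPQ\approx\Pi_U(FQ)\approx\Pi_U(QF)\approx QFP\approx FQP .$$
Thus, in a product of bounded length containing one factor $F$, we may move $F$ and exchange $P$ with $Q$, with error $\lesssim\delta$.

Set $T=P-PQP$ and $T'=Q-QPQ$. Both lie between $0$ and $P_S$, and
$$F(P-Q)\approx FT-FT',\quad FT^2\approx FT,\quad FT'^2\approx FT',\quad FQT\approx0,\quad QT'=T'.\tag4$$

**(iii) The labels differ by a difference of norms.** Let $\bar T$ be the spectral projector of $T$ for $[1/2,1]$. On $[0,1]$ we have $|x-\mathbf 1_{x\ge1/2}|\le2(x-x^2)$. So (4) gives $F\bar T\approx FT$. Since $FT\approx TF$, we also get $F\bar T\approx\bar TF\bar T$.

Now use the identity $\||F|A\|_F=\|FA\|_F$, and then Lemma B.1 with $\Theta=\bar T$:
$$\operatorname{tr}(T|F|)\approx\operatorname{tr}(\bar T|F|)\approx\operatorname{tr}|\bar TF\bar T|\approx\|FT\|_* .$$
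The same argument applies to $T'$. By (3) and (4),
$$a_U-a_{U'}\approx\|FT\|_*-\|FT'\|_* .$$

**(iv) Independent Gaussian norms cannot nearly agree unless both are small.** Define
$$B=(\mathrm{Id}-\Pi_{U'})(FT),\qquad B'=\Pi_{U'}(FT').$$
These are independent centered Gaussian matrices on $S$. By (2) and (4), $B\approx FT$ and $B'\approx FT'$. With $\eta=\delta+\|a_U-a_{U'}\|_{L^2}$, independence gives
$$\operatorname{Var}\|B\|_*+\operatorname{Var}\|B'\|_*\le\mathbb E(\|B\|_*-\|B'\|_*)^2\lesssim\eta^2 .$$

In law, $B$ is a linear image of $\xi\sim\mathcal N(0,I_k)$ with $k=4r^2$. So $\Phi=\|B\|_*$ is $|\xi|$ times a function of the independent direction $\xi/|\xi|$. Since $\mathbb E|\xi|^3=(k+1)\mathbb E|\xi|$, we have $\operatorname{Cov}(\Phi,|\xi|^2)=\mathbb E\Phi$. Cauchy–Schwarz gives $(\mathbb E\Phi)^2\le2k\operatorname{Var}\Phi$. Therefore
$$\|B\|^2\le\mathbb E\Phi^2\le(2k+1)\operatorname{Var}\Phi\lesssim\eta^2,$$
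and likewise for $B'$. Equations (3) and (4) now give $\|G(P-Q)\|\lesssim\eta$. Apply Lemma A.3. □

### B.3 Proof of Theorem 5.1(a) and (b)

Let $A$ be the symmetric operator on the $\binom dr$-dimensional space $\bigwedge^r\mathbb R^d$ defined by
$$A(x_1\wedge\dots\wedge x_r)=\sum_{i=1}^r x_1\wedge\dots\wedge|G|x_i\wedge\dots\wedge x_r .$$
For $U\in\mathcal F(\delta)$, let $\theta_U$ be the exterior product of an orthonormal basis of $U$. Expanding in a basis adapted to $U\oplus U^\perp$ gives
$$|A\theta_U-a_U\theta_U|=\|(I-P_U)|G|P_U\|_F\le\|GP_U-P_UG\|_F ,$$
where the inequality uses Lemma B.1. By Proposition A.4(i), the $L^2$ norm of this quantity is at most $\Lambda_1\delta$ for some $1\le\Lambda_1\lesssim1$. Enlarge $\Lambda_1$ to cover the factor in Proposition B.3, and choose $C_0$ so that $\Lambda\ge4\Lambda_1^2$.

Part (a) is trivial unless $s>\Lambda\delta/\sqrt2$. In that case $s\ge2\Lambda_1\delta$, and Proposition B.3 gives $\|a_{U_i}-a_{U_j}\|_{L^2}\ge s/(2\Lambda_1)$. Lemma B.2 yields
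$$m\big(1-8\Lambda_1^4\delta^2/s^2\big)\le\binom dr ,$$
which implies (a). For (b), take a maximal $\Lambda\delta$-separated subset of $\mathcal F(\delta)$.

Finally, $\mathcal F(0)\subseteq\mathcal F(\delta)$ for all $\delta>0$. Letting $\delta\to0$ proves (a) at $\delta=0$. So $\mathcal F(0)$ has at most $\binom dr$ classes under the relation $D=0$, which proves (b) at $\delta=0$. □

## C Stability under Rotations

### C.1 Key Lemmas

Fix $U$. For a linear map $A:U\to U^\perp$, extended by zero, put $\Omega_A=A-A^\top$ and $U_A=e^{\Omega_A}U$. Write $A$ in eigenbases of the two compressions of $N$, and let $A_k$ be the entry associated with $\omega_k(U)$.

**Lemma C.1 (Coordinates).** *Every $r$-dimensional subspace equals $U_A$ for some $A$ with $\|A\|_{\rm op}\le\pi/2$. For such $A$,*
$$\sum_k\omega_k(U)A_k^2=\|N^{1/2}\Omega_A\|_F^2\le(\pi/2)^2D(U,U_A)^2.\tag5$$
*Also $\|e^{\Omega_A}-e^{\Omega_B}\|_F\le\sqrt2\|A-B\|_F$. If $\|A\|_F,\|B\|_F\le1/20$, then $\|P_{U_A}-P_{U_B}\|_F\ge\|A-B\|_F$.*

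*Proof.* If $A=\sum_i\alpha_iw_iu_i^\top$ is a singular value decomposition, then $e^{\Omega_A}$ rotates $u_i$ toward $w_i$ by the angle $\alpha_i$. Taking the $\alpha_i$ to be principal angles gives the first claim. With $R_i=u_iu_i^\top+w_iw_i^\top$,
$$\Omega_A\Omega_A^\top=A^\top A+AA^\top=\sum_i\alpha_i^2R_i,\qquad (P_{U_A}-P_U)^2=\sum_i\sin^2(\alpha_i)R_i .$$
Taking traces against $N$ proves (5). Duhamel's formula gives the bound on the exponentials.

Finally, $P_{U_A}=P_U+A+A^\top+\sum_{j\ge2}\operatorname{ad}_{\Omega_A}^j(P_U)/j!$. On the stated ball, the last sum is Lipschitz in $A$ with constant $2\sqrt2(e^{1/10}-1)<\sqrt2-1$. The linear term multiplies distances by $\sqrt2$. □

**Lemma C.2 (Effect of a rotation).** *Let $O$ be orthogonal.*

*(i) $\kappa(OU)\le\kappa(U)+3h(p,O_\#p)$, and $h(p,O_\#p)\le\|O-I\|_F/(\sqrt2\sigma)$.*

*(ii) For $g\in\mathcal G(U)$, we have $h(q_{U,g},q_{OU,O_\#g})\le C\|O-I\|_F$.*

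*(iii) If $\delta\in[0,1]$, $\|A\|_{\rm op}\le\pi/2$ and $\|N^{1/2}\Omega_A\|_F\le2\delta/\Lambda$, then $\kappa(U_A)\le\kappa(U)+\delta$.*

*Proof.* The coupling of $OU$ under $O_\#p$ is $\kappa(U)$. Replacing $O_\#p$ by $p$ in the joint law and in its two marginals costs at most $3h(p,O_\#p)$.

If $\mu$ is the law of $X'+\sigma Z$ and $\mathbb EX'X'^\top\preceq bI$, joint convexity of KL gives
$$h^2(\mu,O_\#\mu)\le\frac{\mathbb E|(O-I)X'|^2}{2\sigma^2}\le\frac{b\,\|O-I\|_F^2}{2\sigma^2}.$$
This applies to $p$ with $b=1$, proving (i). It applies to $q_{U,g}$ with $b=2K^2$. Data processing gives $h(O_\#q_{U,g},q_{OU,O_\#g})\le h(O_\#p,p)$, which proves (ii).

For (iii), write $\Omega=\Omega_A$. Its range $S$ has dimension at most $2r$. Differentiate $\sqrt{p(e^{-s\Omega}y)}$ in $s$, and use $y^\top\Omega y=0$ and the rotation invariance of Lebesgue measure. This gives
$$h(p,e^\Omega_\#p)\le\tfrac12\|v(Y)^\top\Omega Y\|_{L^2}\le\tfrac12\big\||P_SY|\,|\Omega v(Y)|\big\|_{L^2}.$$
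Both factors are tame, and $\|\Omega v(Y)\|_{L^2}=\|N^{1/2}\Omega\|_F$. If $\delta=0$, the right side vanishes. Otherwise Lemma A.1(i) bounds it by $\delta/3$ when $C_0$ is large enough. Apply (i). □

### C.2 Proofs of Theorem 5.1(c) and Proposition 5.2

Theorem 5.1(c) follows from (5) and Lemma C.2(iii).

For Proposition 5.2, start with $X$ uniform on $\{\pm1\}^{k+1}$. It satisfies the tail condition with $K=2$, because $|x|/2\le(1+x^2)/4$ and $\mathbb Ee^{(\theta^\top X)^2/4}\le\sqrt2$. Let $S=(1,\dots,1)^\perp$ and $\theta_j=P_Se_j/|P_Se_j|$.

A plane rotation with $\|O-I\|_F\le\sqrt{2/k}$ takes $e_j$ to $\theta_j$. Each coordinate line has zero coupling, so Lemma C.2(i) bounds the coupling of $\mathbb R\theta_j$ by $3/(\sigma\sqrt k)$. Passing to the marginal on $S$ cannot increase it. The product of $d/k$ copies of this marginal therefore has $(1+1/k)d$ lines in $\mathcal F(\delta)$. Their pairwise angles are at least $\pi/3$.

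For a unit vector $\theta$ on one of these lines, integration by parts gives
$$\big|\mathbb E[\theta^\top v(Y)\,(\theta^\top Y)^3]\big|=\big|\mathbb E(\theta^\top Y)^4-3\big|=2\rho^4\sum_i\theta_i^4\ge\tfrac89\rho^4 ,$$
with coordinates taken in $\mathbb R^{k+1}$. Since $\mathbb E(\theta^\top Y)^6\le15$, we get $\theta^\top N\theta\ge(8\rho^4/9)^2/15$. The formula for $(P_{U_A}-P_U)^2$ in Lemma C.1 then gives $D^2\ge\frac34\theta^\top N\theta\ge\rho^8/36$ between any two of the lines. □

## D Adaptation Error Analysis

### D.1 Proof of Theorem 5.3(a)

We use the following consequence of Birgé (2006). For every finite family $\mathcal S$ of densities, there is an $\mathcal S$-valued estimator such that, for every sampling density $q$,
$$\mathbb E_qh^2(\hat q,q)\le C_1\Big(\min_{q'\in\mathcal S}h^2(q,q')+\frac{\log(2|\mathcal S|)}n\Big),\tag6$$
where $C_1$ is absolute.

Write $\Psi=\Psi(n,\delta;\Lambda\delta)$. Since $h^2\le2$, we may assume $\Psi<1$ and $d_{\rm un}\le n$. Put $k=\min\{\lfloor n\Psi\rfloor,r(d-r)\}$.

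By Theorem 5.1(b) and (5), every member of $\mathcal F(\delta)$ has the form $U_A$, where $U$ is on the list and
$$\|A\|_F\le2\sqrt r,\qquad\sum_j\omega_j(U)A_j^2\le(\pi/2)^2(\Lambda\delta)^2 .$$
If $k<r(d-r)$, then $(k+1)/n>\Psi$. The definition of $\Psi$ then forces $\omega_{k+1}(U)>0$ and $(\Lambda\delta)^2/\omega_{k+1}(U)\le\Psi$. In all cases,
$$\sum_{j>k}A_j^2\le(\pi/2)^2\Psi .$$

For each listed $U$, let $B$ range over an $n^{-1/2}$-net of the ball of radius $2\sqrt r$ in the first $k$ coordinates. Its logarithmic size is at most $Ck\log(2n)$. For each $B$, let $g$ range over a Hellinger $n^{-1/2}$-net of $\mathcal G(U_B)$. Discretizing weights, means and covariances to inverse polynomial precision gives such a net of logarithmic size at most $Cd_{\rm un}\log(2n)$.

Let $\mathcal S$ contain all the resulting densities $q_{U_B,g}$. Then
$$\log(2|\mathcal S|)\le C\big[r\log d+(n\Psi+d_{\rm un})\log(2n)\big].$$
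Apply Lemmas C.1 and C.2(ii) with $O=e^{\Omega_B}e^{-\Omega_A}$. They show that every member of $\mathcal Q(\delta)$ is within squared Hellinger distance $C(\Psi+1/n)$ of $\mathcal S$. The triangle inequality and (6) finish the proof. □

### D.2 Proof of Theorem 5.3(b)

Let $U$ and $k$ attain $\Psi=\Psi(n,\delta;\delta/\Lambda)$, and assume $\Psi>0$. Define $a>0$ by $ka^2=c_1\Psi$, where $c_1\le1/400$ is a small constant. For $\tau\in\{\pm1\}^k$, let $A(\tau)$ have first $k$ coordinates $a\tau$ and all others zero. Let $q_\tau$ be the target with active subspace $U_{A(\tau)}$ and active law $\mathcal N(0,2I)$.

**(i) Membership.** We have $\sum_j\omega_j(U)A_j(\tau)^2\le\omega_k(U)\Psi\le(\delta/\Lambda)^2$. Lemma C.2(iii) gives $q_\tau\in\mathcal Q(2\delta)$.

**(ii) Neighbors are hard to distinguish.** If $\tau$ and $\tau'$ differ in one coordinate, Lemmas C.1 and C.2(ii) give $nh^2(q_\tau,q_{\tau'})\le Cna^2\le Cc_1$. For small $c_1$, the two laws of the sample have total variation distance at most $1/2$.

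**(iii) Separation.** For any $\tau,\tau'$, let $P,P'$ be the active projectors. Put $x=\|P-P'\|_F\le1$ and $\varphi(y)=y^\top(P-P')y$. The two targets are centered, with covariances $I+P$ and $I+P'$. Their expectations of $\varphi$ therefore differ by $x^2$.

Split $P-P'$ into blocks according to $P$. Each diagonal block is semidefinite with nuclear norm $x^2/2$. Under $q_\tau$, its quadratic form has $L^2$ norm at most $Cx^2$, because directional fourth moments are bounded. The off-diagonal part has $L^2$ norm at most $Cx$, because the blocks are independent. So $\mathbb E_{q_\tau}\varphi^2\le Cx^2$, and symmetrically for $q_{\tau'}$. Cauchy–Schwarz gives
$$x^2=\int\varphi\,(q_\tau-q_{\tau'})\le h(q_\tau,q_{\tau'})\big(2\mathbb E_{q_\tau}\varphi^2+2\mathbb E_{q_{\tau'}}\varphi^2\big)^{1/2}\le Cx\,h(q_\tau,q_{\tau'}).\tag7$$
By Lemma C.1, $h^2(q_\tau,q_{\tau'})\ge ca^2\,\#\{j:\tau_j\ne\tau'_j\}$.

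**(iv) Conclusion.** We finish by Assouad's argument (Tsybakov, 2009). Given an estimator $\hat q$, let $q_{\hat\tau}$ be the nearest of these targets. Then $h(q_{\hat\tau},q_\tau)\le2h(\hat q,q_\tau)$. For uniform $\tau$, step (ii) shows that each coordinate of $\hat\tau$ is wrong with probability at least $1/4$. By (iii), the average risk is at least $cka^2$, which is a constant multiple of $\Psi$. □

### D.3 Proof of Proposition 6.1

For (a), repeat Appendix D.2 with any $U$, with $k=r(d-r)$, and with $ka^2=c_1\min\{1,k/n\}$. Membership in $\mathcal Q(\sqrt2)$ is automatic.

For (b), let $q_j(y)=p(y-ae_j)$ with $0<a\le1$. These $d$ targets belong to $\mathcal Q(0)$, and convexity gives $\mathrm{KL}(q_j\|p)\le a^2/(2\sigma^2)$. The Cauchy–Schwarz step in (7), with $\varphi(y)=y_i$, gives $h(q_i,q_j)\ge a/\sqrt6$ for $i\ne j$. By Fano's inequality, every rule for identifying a uniform $j$ errs with probability at least
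$$1-\frac{na^2/(2\sigma^2)+\log2}{\log d}.$$
For $d\ge3$ and $a^2=c\min\{1,(\log d)/n\}$ with small $c$, this is at least $1/4$. Selecting the target nearest to $\hat q$ gives the claimed bound. □
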